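# EXISTENCE OF S-SUBGRADIENTS FOR FUNCTIONS CONVEX ON A CONVEX BODY: QUASIANALYTICITY AND SHARP SMOOTHNESS THRESHOLDS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much smoothness guarantees S-subgradients on a convex body $S\subset\mathbb R^n$, $n\ge2$, for a function that is convex on $S$ and has a quadratic minorant. A log-convex, derivation-closed Denjoy–Carleman class suffices for all bodies if and only if it is quasianalytic. Under unit bounds on the Hessian and on the Hölder seminorm of order $m>2$, one constant serves all such functions if and only if $S$ is uniformly convex of power type $m-1$. We find the best constant up to an additive error depending only on $m$. We also decide when every function of this Hölder class is S-subdifferentiable on the whole space.

Keywords: S-subdifferential, split feasibility problem, convex extension, quasianalytic class, uniform convexity.

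MSC2020: 26B25, 49J52, 26E10, 52A41.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6], written for level sets, is to

$$\text{find } x\in\mathbb R^n \text{ with } c(x)\le0 \text{ and } q(Ax)\le0, \tag{1}$$

where $A$ is a matrix. For convex $c$ and $q$, Byrne's CQ algorithm [5] projects onto the two level sets, and Yang [14] replaced these sets by half-spaces built from subgradients. To admit a non-convex function $f$, Guo [11] fixed a closed convex set $S$ containing its level set and used vectors $u$ satisfying

$$f(x)+\frac r2d_S^2(x)+\langle u,y-x\rangle\le f(y)+\frac r2d_S^2(y),\qquad y\in\mathbb R^n, \tag{2}$$

where $d_S$ is the distance to $S$. Chen, Chen and Yin [7] based an inertial algorithm for (1) on these S-subgradients, whose existence is a standing hypothesis there.

If (2) can be solved at every $x\in S$, then $f$ is convex on $S$ and has a quadratic minorant. For smooth $f$ one may expect the converse, since the error of linearization at distance $d$ from $S$ is $O(d^2)$.

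**Question:** Must a smooth function with these two properties have S-subgradients? If not, how does the smoothness required depend on the shape of $S$?

The closest earlier work concerns convex extension. Indeed, for a convex body $S$, solvability of (2) on $S$ with a fixed $r$ is equivalent to the existence of a convex extension of $f|_S$ with Lipschitz gradient (Lemma 2.4). Results of Ghomi [10] and Yan [13] give smooth convex extensions when the Hessian is positive definite. Azagra and Mudarra [1] proved that a $C^1$ convex extension from a convex body always exists, and characterized $C^{1,1}$ convex extendability by a two-point inequality. In [2] they obtained smoother extensions under conditions on the Taylor polynomials which do not follow from convexity on $S$. On the other hand, Drori [8] showed that a convex function on a half-plane need not extend with the *same* Lipschitz constant of the gradient. These results do not say when smoothness and convexity on $S$ alone give *some* finite constant.

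We answer the question for convex bodies in dimension $n\ge2$.

- Quasianalyticity, and in particular real analyticity, gives S-subgradients on every body. In each non-quasianalytic class of Definition 2.2 there is a counterexample on every body whose boundary contains a segment (Theorem 3.1). Thus a $C^\infty$ function that is convex on a square may have no $C^{1,1}$ convex extension at all.
- For a normalized Hölder class of order $m>2$, the best common constant $r$ is, up to a bounded error, half the logarithm of a quantity measuring the flatness of $S$ (Theorem 3.2). For the unit ball of $\ell_p^n$, $2\le p<\infty$, the exact threshold is $m=p+1$.
- All functions of that class are S-subdifferentiable on the whole of $\mathbb R^n$, as required in [7], exactly when $m\ge3$ and $S$ is 2-uniformly convex (Theorem 3.4).

## 2. Preliminaries

Throughout, $n\ge2$ and $S\subset\mathbb R^n$ is a convex body, that is, a compact convex set with non-empty interior. We write $P_S$ for the metric projection, so that $\nabla(\frac12d_S^2)=I-P_S$. A $C^{1,1}$ function is one with a globally Lipschitz gradient, and $\log^+=\max\{\log,0\}$.

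**Definition 2.1** (cf. [7, 11]). *For $r>0$, let $\partial_{S,r}f(x)$ be the set of vectors $u$ satisfying (2). We call $f$ S-subdifferentiable on a set $E$ if there is one $r>0$ such that $\partial_{S,r}f(x)\ne\emptyset$ for all $x\in E$.*

For differentiable $f$, put $\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$. At $x\in S$ the only possible S-subgradient is $\nabla f(x)$. Hence $\partial_{S,r}f(x)\neq\emptyset$ if and only if

$$\ell_x(y)-f(y)\le\frac r2d_S^2(y),\qquad y\in\mathbb R^n. \tag{3}$$

We call $f\in C^2(\mathbb R^n)$ *admissible* if it is convex on $S$ and $f(y)\ge-C(1+\|y\|^2)$ for some $C$. For such $f$ and large $r$, the inequality in (3) holds for all $x\in S$ whenever $y\in S$ or $d_S(y)\ge1$. So only the range $0<d_S(y)<1$ is at issue.

**Definition 2.2** (cf. [4]). *Let $M=(M_i)_{i\ge0}$ be non-decreasing and log-convex, with $M_0=1$ and $\sup_{i\ge1}(M_{i+1}/M_i)^{1/i}<\infty$. A smooth function belongs to the Denjoy–Carleman class $C^M$ if, on each compact subset of its domain, there is $C$ such that $|\partial^\beta f|\le C^{|\beta|+1}|\beta|!\,M_{|\beta|}$ for all multi-indices $\beta$. The class is quasianalytic if each member with zero Taylor series at a point vanishes near that point.*

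These classes contain the real analytic functions, which correspond to $M_i\equiv1$, and are closed under composition and differentiation. By the Denjoy–Carleman theorem, $C^M$ is quasianalytic if and only if $\sum_{i\ge1}M_{i-1}/(iM_i)=\infty$.

**Lemma 2.1** ([1]). *Let $E\subset\mathbb R^n$, $f:E\to\mathbb R$, and let $G:E\to\mathbb R^n$ be Lipschitz. There is a convex $F\in C^{1,1}(\mathbb R^n)$ with $F=f$ and $\nabla F=G$ on $E$ if and only if, for some $\delta>0$,*

$$f(z)-f(x)-\langle G(x),z-x\rangle\ge\delta\|G(z)-G(x)\|^2,\qquad x,z\in E.$$

**Lemma 2.2** ([4, Theorem 5.9]). *Let $C^M$ be quasianalytic, and let $g_1,\dots,g_l$ be $C^M$ germs at $\lambda_0$, not all zero. There are a neighbourhood $U$ of $\lambda_0$, a $C^M$ manifold $U'$ and a proper surjective $C^M$ map $\pi:U'\to U$ with the following property. Near each point of $U'$, the ideal generated by the $g_i\circ\pi$ is generated by one monomial in suitable $C^M$ coordinates centred at that point.*

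**Lemma 2.3** ([12, Theorem 1.3.5]). *If $l_0\ge l_1\ge\dots>0$ and $\sum l_i\le\sigma$, there is a smooth probability density $\varphi$ supported in $[0,\sigma]$ with $|\varphi^{(i)}|\le2^i/(l_0\cdots l_i)$ for all $i\geq 0$.*

**Lemma 2.4.** *An admissible $f$ is S-subdifferentiable on $S$ if and only if $f|_S$ has a convex extension in $C^{1,1}(\mathbb R^n)$.*

*Proof.* Let $L$ bound $\|D^2f\|$ on $\{d_S\le1\}$. If $F$ is such an extension, then $\nabla F=\nabla f$ on $S$. Expanding $F-f$ at $P_Sy$ gives

$$\ell_x(y)\le F(y)\le f(y)+Cd_S^2(y)$$

for $x\in S$ and $d_S(y)\le1$, which suffices.

Conversely, assume (3) for all $x\in S$, and fix $T\ge\max\{L+r,\,L\operatorname{diam}S\}$. For $x,z\in S$ put $v=\nabla f(z)-\nabla f(x)$ and $y=z-v/T$. Then $\|y-z\|\le1$, so (3) yields $\ell_x(y)\le\ell_z(y)+\|v\|^2/(2T)$. Since

$$\ell_z(y)-\ell_x(y)=f(z)-\ell_x(z)-\|v\|^2/T,$$

Lemma 2.1 applies with $\delta=1/(2T)$. □

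For continuous $b:[0,\sigma]\to\mathbb R^n$, write

$$N_\sigma(b)=\Big(\int_0^\sigma s\|b(s)\|^2\,ds\Big)^{1/2}.$$

**Lemma 2.5.** *For each integer $J\ge0$ there is $\gamma_J\ge1$, depending only on $J$, with the following property. If $\|b-P\|\le\varepsilon$ on $[0,\sigma]$ for a polynomial map $P$ of degree at most $J$, then*

$$\sigma\max_{[0,\sigma]}\|b\|\le\gamma_J\big(N_\sigma(b)+\sigma\varepsilon\big).$$

*Proof.* By scaling, take $\sigma=1$. Apply the equivalence of norms on scalar polynomials of degree at most $J$ to $\langle P,e\rangle$, $\|e\|=1$. This gives $\max\|P\|\le CN_1(P)\le C(N_1(b)+\varepsilon)$, and $\max\|b\|\le\max\|P\|+\varepsilon$. □

## 3. Existence of S-subgradients in the Smooth Case

### 3.1. Notions

For a unit vector $\nu$ and $d>0$, the *cap of depth $d$* is

$$\{x\in S:\ \langle\nu,x\rangle\ge\max\nolimits_S\langle\nu,\cdot\rangle-d\}.$$

A maximizer of $\langle\nu,\cdot\rangle$ on $S$ is called an *apex* of the cap. Let $W(d)$ be the supremum of the diameters of all caps of depth $d$. A homothety centred at an apex shows that $W(d)\le dW(1)$ for $d\ge1$.

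The body is *$p$-uniformly convex* if $\sup_{d>0}W(d)^p/d<\infty$. This is equivalent to the usual requirement that the midpoint of any $x,z\in S$ be at distance at least a constant times $\|x-z\|^p$ from $\partial S$. Indeed, if that distance is $\delta$, then $x,z$ lie in a cap of depth $2\delta$, while every point of a cap of depth $d$ is within $d$ of $\partial S$.

Write $m=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$. Let $[f]_m$ be the $\alpha$-Hölder seminorm of $D^kf$ on the whole space, in the operator norm. For $m>2$ put

$$\mathcal F_m(S)=\{f\in C^k(\mathbb R^n):\ f\text{ is convex on }S,\ \sup\|D^2f\|\le1,\ [f]_m\le1\}.$$

Thus $m=3$ corresponds to a Lipschitz Hessian. Let $r_m(S)\in[0,\infty]$ be the infimum of those $r$ for which (3) holds for all $f\in\mathcal F_m(S)$ and $x\in S$. Let

$$\Theta_m(S)=\sup_{0<d\le1}\frac{W(d)}{d^{1/(m-1)}}.$$

Our counterexamples use orthonormal affine coordinates $(s,t,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $S\subset\{t\ge0\}$. A *profile* is a continuous non-decreasing function $a:\mathbb R\to[0,\frac14]$ that vanishes near $-\infty$. Let $H$ and $K$ vanish near $-\infty$ and satisfy $H''=a$ and $K''=a/(1-a)$. Define

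$$f_a(s,t,\xi)=\tfrac12t^2+K(s)-H(s-t). \tag{4}$$

For $0<2d\le\sigma\le w$, let

$$a_0(u)=\begin{cases}0,&u\le-w,\\ d/(2|u|),&-w<u\le-\sigma,\\ d/(2\sigma),&u>-\sigma.\end{cases}$$

A *block* with parameters $(d,\sigma,w)$ is a convolution $a=a_0*\varphi$, where $\varphi$ is a smooth probability density supported in $[0,\sigma]$. It is a smooth profile, and $a_0(u-\sigma)\le a(u)\le a_0(u)$. With $\Lambda=\log(w/\sigma)$, integration gives

$$\int_{-\infty}^0a\ge\frac d2\Lambda,\qquad\int_{-\infty}^0|u|a^2\le\frac{d^2}4\Lambda+\frac{d^2}8,\qquad\int_{-\infty}^0|u|a^3\le\frac{3d^3}{16\sigma}\le\frac{d^2}8. \tag{5}$$

The block is *standard* if $\varphi=\sigma^{-1}\varphi_*(\cdot/\sigma)$ for one fixed smooth density $\varphi_*$ supported in $[0,1]$. In that case both $g=a$ and $g=a/(1-a)$ have the form $(d/\sigma)\psi(\cdot/\sigma)$, where each derivative of $\psi$ is bounded in terms of its order alone. Therefore

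$$\sup|g^{(i)}|\le C_i\,d\,\sigma^{-1-i},\qquad[g]_{m-2}\le C_m\,d\,\sigma^{1-m}. \tag{6}$$

### 3.2. Basic estimates

The first estimate is obtained by integrating along a chord. Drori [8] used the related idea of summing local inequalities along a segment.

**Lemma 3.1.** *Let $f$ be admissible, $y\notin S$, $z=P_Sy$ and $d=\|y-z\|$. Let $L>0$ bound $\|D^2f\|$ on $S\cup[z,y]$. For $x=z+w\tau\in S$ with $w\ge0$ and $\|\tau\|=1$, put $b(s)=D^2f(z+s\tau)\tau$. Let $\rho>0$ and $\sigma=\min\{\rho,w\}$, and assume that*

$$\sigma\max_{[0,\sigma]}\|b\|\le\Gamma\big(N_\sigma(b)+d\big). \tag{7}$$

*Then*

$$\ell_x(y)-f(y)\le d^2\Big(\frac L4\log^+\frac w\rho+\frac{L\Gamma^2}4+\Gamma+\frac L2\Big). \tag{8}$$

*Proof.* On $S$ we have $0\preceq D^2f\preceq LI$, so $\|b\|^2\le L\langle b,\tau\rangle$ on $[0,w]$. Differentiating $s\mapsto\ell_{z+s\tau}(y)$, we obtain

$$\ell_x(y)-\ell_z(y)=\int_0^w\langle b(s),y-z-s\tau\rangle\,ds\le\int_0^w\Big(d\|b\|-\frac sL\|b\|^2\Big)ds.$$

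On $[\sigma,w]$ the last integrand is at most $Ld^2/(4s)$. By (7), its integral over $[0,\sigma]$ is at most

$$\Gamma d\big(N_\sigma(b)+d\big)-\frac{N_\sigma(b)^2}L\le\Gamma d^2+\frac{L\Gamma^2d^2}4.$$

Adding $\ell_z(y)-f(y)\le Ld^2/2$ gives (8). □

**Lemma 3.2.** *For every profile $a$, the function $f_a$ is convex on $\{t\ge0\}$ and $\|D^2f_a\|\le1$ on $\mathbb R^n$. Moreover, for $d>0$,*

$$f_a(s,-d,\xi)\le\frac{d^2}2+\int_{-\infty}^s\Big((s-u)\frac{a(u)^2}{1-a(u)}-d\,a(u)\Big)du. \tag{9}$$

*Proof.* Put $\theta=a(s-t)$ and $\mu=a(s)/(1-a(s))$. The Hessian in $(s,t)$ is

$$\begin{pmatrix}\mu-\theta&\theta\\ \theta&1-\theta\end{pmatrix}=\begin{pmatrix}\mu&0\\0&1\end{pmatrix}-\theta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Since $0\le\mu\le\frac13$ and $0\le\theta\le\frac14$, it lies between $-\frac12I$ and $I$. Its determinant is $\mu(1-\theta)-\theta$. If $t\ge0$, then $\theta\le a(s)$, so the determinant is non-negative. As $1-\theta>0$, the Hessian is then positive semidefinite.

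Finally, (9) follows from $H(s+d)\ge H(s)+dH'(s)$ and $(K-H)''=a^2/(1-a)$. □

The next lemma combines infinitely many scales in one function.

**Lemma 3.3.** *Suppose that $0\in S\subset\{t\ge0\}$ and $(s_j,t_j,\xi_j)\in S$ with $0<s_j\to0$. Let $d_j,\sigma_j>0$ satisfy*

$$t_j\le d_j,\qquad d_j/\sigma_j\to0,\qquad\sigma_j/s_j\to0.$$

*For large $j$, let $a_j$ be a block with parameters $(d_j,\sigma_j,s_j/2)$, translated to the right by $s_j$. Then, along a subsequence, $a=\sum a_j$ is a profile and $\partial_{S,r}f_a(0)=\emptyset$ for every $r>0$.*

*Proof.* Choose the subsequence inductively so that, after relabelling,

$$\sigma_j\le\frac{s_j}2,\qquad s_{j+1}\le\frac{s_j}2,\qquad\sum_i\frac{d_i}{\sigma_i}\le\frac12,\qquad\sum_{i>j}\frac{d_i}{\sigma_i}\le\frac{d_j}{s_j}.$$

Since $a_i\le d_i/(2\sigma_i)$, the sum $a$ is a profile. It vanishes on $(-\infty,0]$, so $f_a(0)=0$ and $\nabla f_a(0)=0$.

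For $i<j$, the function $a_i$ vanishes on $(-\infty,s_j]$. On that interval we therefore have $a_j\le a\le a_j+\eta_j$, where $\eta_j=d_j/(2s_j)$, and

$$\frac{a^2}{1-a}\le\frac43\Big(\frac98a_j^2+9\eta_j^2\Big)=\frac32a_j^2+12\eta_j^2.$$

Put $y_j=(s_j,-d_j,\xi_j)$ and $\Lambda_j=\log(s_j/(2\sigma_j))$. The integral in (9) is over $[0,s_j]$, and (5) gives

$$f_a(y_j)\le d_j^2\Big(\frac12+\frac38\Lambda_j+\frac3{16}+\frac32-\frac12\Lambda_j\Big)\le d_j^2\Big(3-\frac{\Lambda_j}8\Big).$$

Since $d_S(y_j)\le2d_j$, inequality (3) at $x=0$ would imply $\Lambda_j/8-3\le2r$ for all $j$. But $\Lambda_j\to\infty$. □

The last estimate gives (7) uniformly in a quasianalytic family. For analytic families, uniform bounds are classically derived from the ideal of Taylor coefficients; see Françoise and Yomdin [9]. We use this ideal in the ring of formal series, together with Lemma 2.2.

**Lemma 3.4.** *Let $C^M$ be quasianalytic, let $E\subset\mathbb R^N$ be compact, and let $b(\lambda,s)\in\mathbb R^n$ be of class $C^M$ near $E\times\{0\}$. Then there are $\rho,\Gamma>0$ such that*

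$$\sigma\max_{0\le s\le\sigma}\|b(\lambda,s)\|\le\Gamma N_\sigma(b(\lambda,\cdot)),\qquad\lambda\in E,\quad0<\sigma\le\rho. \tag{10}$$

*Proof.* By compactness, it suffices to work near a given $\lambda_0\in E$. Put $c_j(\lambda)=\partial_s^jb(\lambda,0)$. The Taylor series at $\lambda_0$ of the components of all the $c_j$ generate an ideal in the Noetherian ring $\mathbb R[[\lambda-\lambda_0]]$. Hence it is generated by those with $j\le J$, for some $J$. If the ideal is zero, then $b$ vanishes near $(\lambda_0,0)$ by quasianalyticity, and we are done.

Otherwise, apply Lemma 2.2 to the components of $c_0,\dots,c_J$. Fix a point of $\pi^{-1}(\lambda_0)$. Take coordinates $u$ centred there in which the pulled-back ideal is generated by $u^\beta$, and put $B(u,s)=b(\pi(u),s)$.

By the choice of $J$, the Taylor series of $c_j\circ\pi$ at $u=0$ is divisible by $u^\beta$ for *every* $j$. Hence so is the Taylor series of $B$ at $(0,0)$. For each coordinate $u_l$ and each $i<\beta_l$, the restriction of $\partial_{u_l}^iB$ to $\{u_l=0\}$ thus has zero Taylor series at the origin. By quasianalyticity it vanishes near the origin. Taylor's formula with integral remainder, applied successively in the variables $u_l$, now gives

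$$B(u,s)=u^\beta\widetilde B(u,s)$$

near $(0,0)$, with $\widetilde B$ smooth.

The monomial $u^\beta$ is a combination, with smooth coefficients, of the components of $c_j\circ\pi=u^\beta\partial_s^j\widetilde B(u,0)$, $j\le J$. Consequently $\partial_s^j\widetilde B(0,0)\ne0$ for some $j\le J$. Let $P_u$ be the Taylor polynomial of degree $J$ of $\widetilde B(u,\cdot)$ at $s=0$. By the equivalence of norms on polynomials and Taylor's theorem, there are $\delta,C>0$ such that, for all small $u$ and $\sigma$,

$$\max_{[0,\sigma]}\|P_u\|\ge\delta\sigma^J,\qquad\max_{[0,\sigma]}\|\widetilde B(u,\cdot)-P_u\|\le C\sigma^{J+1}.$$

For small $\sigma$, uniformly in $u$, it follows that $\gamma_JC\sigma^{J+1}\le\frac12\max_{[0,\sigma]}\|\widetilde B(u,\cdot)\|$. Lemma 2.5 then gives the inequality in (10) for $\widetilde B(u,\cdot)$, with $\Gamma=2\gamma_J$. Multiplication by $|u^\beta|$ gives it for $B(u,\cdot)$.

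Finitely many such neighbourhoods cover the compact fibre $\pi^{-1}(\lambda_0)$. Since $\pi$ is proper and surjective, their images cover a neighbourhood of $\lambda_0$. □

### 3.3. Existence analysis

**Theorem 3.1.** *Let $C^M$ be a class as in Definition 2.2.*

*(i) If $C^M$ is quasianalytic, then for every convex body $S$, every admissible function of class $C^M$ near $S$ is S-subdifferentiable on $S$.*

*(ii) Suppose that $C^M$ is not quasianalytic and that $\partial S$ contains a segment $[x,x']$ with $x\ne x'$. Then there is an admissible $f\in C^M(\mathbb R^n)$ with $\|D^2f\|\le1$ such that $\partial_{S,r}f(x)=\emptyset$ for every $r>0$.*

*Proof.* (i) Apply Lemma 3.4 to

$$b((z,\tau),s)=D^2f(z+s\tau)\tau,\qquad E=S\times\{\tau:\|\tau\|=1\}.$$

Then (7) holds with fixed $\rho$ and $\Gamma$ for all chords. Let $L>0$ bound $\|D^2f\|$ on $\{d_S\le1\}$. Since $w\le\operatorname{diam}S$, estimate (8) proves (3), with one constant, for all $x\in S$ and $0<d_S(y)<1$.

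(ii) The segment lies in a supporting hyperplane. Choose coordinates with $x=0$, $S\subset\{t\ge0\}$ and $x'$ on the positive $s$-axis. For large $j$ take $s_j=1/j$, $t_j=0$, $\xi_j=0$ and $\sigma_j=1/j^2$.

The numbers $\mu_i=M_{i-1}/(iM_i)$ decrease, are summable, and satisfy $\mu_1\cdots\mu_i=1/(i!M_i)$. Apply Lemma 2.3 with $l_0=\delta$ and $l_i=\min\{\delta,2\mu_i\}$, where $\delta>0$ is so small that $\sum l_i\le\sigma_j$. Since $l_i=2\mu_i$ for all but finitely many $i$, we obtain a density $\varphi_j$ supported in $[0,\sigma_j]$ and a constant $A_j\ge1$ with

$$|\varphi_j^{(i)}|\le A_j\,i!\,M_i,\qquad i\ge0.$$

Take $d_j=2^{-j}\sigma_j/A_j$, and form the blocks of Lemma 3.3 with these densities. Then $|a_j^{(i)}|\le2^{-j}i!M_i$ for all $i$, so $a\in C^M(\mathbb R)$. By (4) and closure under composition, $f_a\in C^M(\mathbb R^n)$. Lemmas 3.2 and 3.3 complete the proof. □

For finite smoothness, the best constant is determined by the caps of $S$.

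**Theorem 3.2.** *For every $m>2$ there is $C_m$, independent of $S$ and $n$, such that*

$$\tfrac12\log^+\Theta_m(S)-C_m\le r_m(S)\le\tfrac12\log^+\Theta_m(S)+C_m. \tag{11}$$

*In particular, $r_m(S)<\infty$ if and only if $S$ is $(m-1)$-uniformly convex.*

*Proof.* We first prove the upper bound. Let $f\in\mathcal F_m(S)$, $x\in S$, $y\notin S$, $z=P_Sy$ and $d=\|y-z\|$. Put $x_\theta=x+\theta(y-x)$. While $x_\theta\in S$,

$$\frac{d}{d\theta}\ell_{x_\theta}(y)=(1-\theta)\langle D^2f(x_\theta)(y-x),y-x\rangle\ge0.$$

We may therefore replace $x$ by the last point of $[x,y]$ in $S$. Then $[x,y]$ misses the interior of $S$, and separation gives a unit vector $\nu$ with

$$\max\nolimits_S\langle\nu,\cdot\rangle=\langle\nu,x\rangle\le\langle\nu,y\rangle\le\langle\nu,z\rangle+d.$$

So $x$ and $z$ lie in one cap of depth $d$, and $w=\|x-z\|\le W(d)$.

We use Lemma 3.1 with $L=1$, in two cases.

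If $d\le1$, take $\rho=d^{1/(m-1)}$. On $[0,\sigma]$, the map $b$ differs from its Taylor polynomial of degree $k-2$ by at most $\sigma^{m-2}$. As $\sigma^{m-1}\le d$, Lemma 2.5 gives (7) with $\Gamma=\gamma_{k-2}$.

If $d>1$, take $\rho=d$. Then (7) holds with the same $\Gamma$ because $\|b\|\le1$, and $w\le dW(1)$.

In both cases $w/\rho\le\Theta_m(S)$, so (8) gives the upper bound.

Next, we prove the lower bound. Let $0<d\le1$ and $\sigma=\kappa d^{1/(m-1)}$. Here $\kappa\ge2$ depends only on $m$ and is so large that, by (6), every standard block with these $d$ and $\sigma$ satisfies $[f_a]_m\le1$. We claim that

$$r_m(S)\ge\frac12\log\frac{W(d)}{8\sigma}-5. \tag{12}$$

This is trivial if $W(d)\le8\sigma$. Otherwise, there are a cap of depth $d$, an apex $z$, and a point $x$ of the cap with $\|x-z\|\ge W(d)/4$. Choose coordinates with $z=0$, $S\subset\{t\ge0\}$ and $x=(-w,t_0,0)$, where $0\le t_0\le d$ and $w\ge0$. Then

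$$w\ge W(d)/4-d\ge W(d)/8\ge\sigma.$$

Let $a$ be the standard block with parameters $(d,\sigma,w)$. By Lemma 3.2, $f_a\in\mathcal F_m(S)$. The point $y=(0,-d,0)$ has $d_S(y)=d$. From (5), (9) and $a^2/(1-a)\le a^2+2a^3$, we get

$$f_a(y)\le d^2\Big(1-\frac14\log\frac w\sigma\Big).$$

Since $H$ and $K$ vanish on $(-\infty,-w]$, the value and gradient of $f_a$ at $x$ are those of $\frac12t^2$. Hence

$$\ell_x(y)=-\tfrac12t_0^2-t_0d\ge-\tfrac32d^2.$$

Thus (3) forces $r\ge\frac12\log(w/\sigma)-5$, which proves (12). Taking the supremum over $d$ and using $r_m(S)\ge0$ gives the lower bound in (11). □

At a sufficiently flat boundary point, a single function already fails.

**Theorem 3.3.** *Let $m>2$. Suppose that a hyperplane $\Pi$ supports $S$ at $x$ and that*

$$\liminf_{z\to x,\ z\in S\setminus\{x\}}\frac{d_\Pi(z)}{\|z-x\|^{m-1}}=0. \tag{13}$$

*Then some $f\in\mathcal F_m(S)$ has $\partial_{S,r}f(x)=\emptyset$ for every $r>0$. If $2<m<3$, every convex body has such a point.*

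*Proof.* Take $x=0$, $\Pi=\{t=0\}$, $S\subset\{t\ge0\}$, and a sequence $z_j$ realizing (13). Along a subsequence, $z_j/\|z_j\|$ converges to a unit vector in $\Pi$, which we take as the direction of the $s$-axis. Then $s_j\sim\|z_j\|$ and $t_j=o(s_j^{m-1})$. Along a further subsequence there are $\varepsilon_j>0$ with $\sum\varepsilon_j<\infty$ and $t_j\le\varepsilon_j^ms_j^{m-1}$.

Apply Lemma 3.3 with standard blocks, $\sigma_j=\varepsilon_js_j$ and $d_j=\varepsilon_j\sigma_j^{m-1}$. By (6), the derivatives of $a_j$ up to order $k-2$ and the seminorm $[a_j]_{m-2}$ are $O(\varepsilon_j)$. The corresponding quantities are therefore bounded for $a$, and hence for $a/(1-a)$. Thus $[f_a]_m<\infty$, and a small positive multiple of $f_a$ is the required function.

Finally, let $x$ be a point where a ball contained in $S$ touches $\partial S$, and let $\Pi$ support $S$ there. Points $z$ on the boundary of that ball satisfy $d_\Pi(z)=O(\|z-x\|^2)$. This gives (13) when $m<3$. □

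**Example 3.1.** Let $S$ be the unit ball of $\ell_p^n$, $2\le p<\infty$. It is $p$-uniformly convex by Clarkson's inequality, and it has contact of order $p$ with its tangent hyperplane at a coordinate vector. By Theorems 3.2 and 3.3, every $f\in\mathcal F_m(S)$ is S-subdifferentiable on $S$ if and only if $m\ge p+1$.

**Corollary 3.1.** *Let $f$ be defined near a convex body $S$ and convex on $S$. Then $f|_S$ has a convex extension in $C^{1,1}(\mathbb R^n)$ in each of the following cases:*

*(i) $f$ belongs to a quasianalytic class $C^M$, for instance $f$ is real analytic;*

*(ii) $S$ is $p$-uniformly convex, $p\ge2$, and $f$ is of Hölder order $p+1$.*

*The functions in Theorem 3.1(ii) and Theorem 3.3 have no such extension.*

*Proof.* Multiply $f$ by a smooth cutoff equal to $1$ near $S$, and in case (ii) also by a small positive constant. Then apply Theorems 3.1–3.3 and Lemma 2.4. □

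**Remark 3.1.** On no convex body can $C^{1,1}$ be replaced by $C^2$ in this corollary, even for polynomials. Put the origin where an inscribed ball touches $\partial S$, with $S\subset\{t\ge0\}$. The function

$$f=\tfrac12t^2+\tfrac12ts^2+\tfrac1{12}s^4$$

is convex on $S$, since $f_{tt}=1$ and its Hessian in $(s,t)$ has determinant $t$. At $y=(s,-s^2/2,0)$ we have $f(y)=-s^4/24$ and $d_S(y)=O(s^2)$. Any $C^2$ extension $F$ of $f|_S$ satisfies $F-f=o(d_S^2)$ near $0$, so $F(y)<0$ for small $s\neq0$. As $F(0)=0$ and $\nabla F(0)=0$, it is not convex.

We now consider S-subgradients at all points of $\mathbb R^n$. The geometric part of the next proof is a form of the known link between strong convexity of a set and contractivity of its metric projection; see Balashov and Golubev [3].

**Theorem 3.4.** *Let $m>2$. Every $f\in\mathcal F_m(S)$ is S-subdifferentiable on $\mathbb R^n$, with $r$ allowed to depend on $f$, if and only if $m\ge3$ and $S$ is 2-uniformly convex.*

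*More precisely, suppose that $W(d)^2\le Rd$ for all $d>0$. Let $f$ be convex on $S$, with $\|D^2f\|\le L$ and with $D^2f$ being $L'$-Lipschitz on $\mathbb R^n$. Then $f+\frac r2d_S^2$ is convex for $r\ge2\max\{L,L'R\}$.*

*Proof.* S-subdifferentiability on $\mathbb R^n$ means that $F=f+\frac r2d_S^2$ is convex for some $r$.

We start with the quantitative statement. For $y\in\mathbb R^n$ put $z=P_Sy$, $e=y-z$ and $d=\|e\|$, and define $z',e',d'$ likewise for $y'$. If $d>0$, then $z$ is an apex in the direction $e/d$. The bound on $W$ therefore gives

$$\langle e,z-z'\rangle\ge\frac dR\|z-z'\|^2,$$

and this also holds for $d=0$. Adding the same inequality for $y'$, we get

$$\langle e-e',y-y'\rangle\ge\|e-e'\|^2+\frac{d+d'}R\|z-z'\|^2\ge\frac12\min\Big\{1,\frac{d+d'}R\Big\}\|y-y'\|^2.$$

On the other hand, $D^2f\succeq0$ on $S$ and $d_S\le d+d'$ on $[y,y']$. Hence

$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge-\min\{L,L'(d+d')\}\|y-y'\|^2.$$

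So $\nabla F=\nabla f+r(I-P_S)$ is monotone for the stated $r$.

This proves sufficiency, because every $f\in\mathcal F_m(S)$ with $m\ge3$ has a Lipschitz Hessian. For $m>3$, note that the Taylor polynomials of degree $k-2$ of $D^2f$ along unit segments are bounded by $2$, so their coefficients are uniformly bounded.

Conversely, $m\ge3$ is necessary by Theorem 3.3. Let $S\subset\{\|y\|\le\rho\}$. Take a smooth compactly supported $f$ that vanishes on this ball and equals $-\varepsilon\|y\|^2$ for $2\rho\le\|y\|\le4\rho$, scaled so that $\varepsilon>0$ and $f\in\mathcal F_m(S)$. Suppose that $F$ is convex.

Let $x$ lie in a cap of depth $d$ with direction $\nu$ and apex $z$. Both $y_0=z+3\rho\nu$ and $y_1=x+3\rho\nu$ lie in the shell $2\rho\le\|y\|\le4\rho$. Moreover, $P_Sy_0=z$ and $d_S(y_1)\le3\rho=d_S(y_0)$. Therefore

$$0\le F(y_1)-F(y_0)-\langle\nabla F(y_0),y_1-y_0\rangle\le-\varepsilon\|x-z\|^2+3r\rho d.$$

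It follows that $W(d)^2\le12r\rho d/\varepsilon$. □

**Remark 3.2.** Theorem 3.4 makes the S-subdifferentiability hypothesis for problem (1) checkable. Suppose that $\{c\le0\}$ lies in a Euclidean ball $S$ of radius $\rho$ on which $c$ is convex, and that $c$ satisfies the above bounds with constants $L>0$ and $L'$. One can take $R=8\rho$. Hence $\nabla c(x)+r(x-P_Sx)$ is an S-subgradient at every $x$ when $r=\max\{2L,16L'\rho\}$. If the ball is replaced by a box, Theorem 3.1(ii) shows that convexity on $S$ and $C^\infty$ smoothness do not ensure S-subgradients even at points of $S$.

## 4. Conclusion

We have studied when a function that is convex on a convex body, and has a quadratic minorant, is S-subdifferentiable. Among the classes of Definition 2.2, quasianalyticity is exactly what guarantees this on every body. For the Hölder classes $\mathcal F_m(S)$, $m>2$, the best common constant on $S$ is given by (11), and S-subdifferentiability of the whole class on $\mathbb R^n$ holds exactly when $m\ge3$ and $S$ is 2-uniformly convex.

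Two points are not settled here. The constant in Theorem 3.1(i) comes from compactness and is not explicit. Also, for $m\ge3$, we do not characterize the bodies on which each $f\in\mathcal F_m(S)$ is S-subdifferentiable on $S$ with a constant of its own. Theorems 3.2 and 3.3 give a sufficient and a necessary condition for this, and the two agree for the balls of Example 3.1.
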